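# Gaussian sources can miss the entanglement-assisted capacity region of the thermal-loss multiple-access channel, but by at most two bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Gaussian sources do not always attain the entanglement-assisted (EA) classical capacity region of the bosonic thermal-loss multiple-access channel. For every transmissivity $0.789\le\tau<1$, we construct three-sender channels with weak thermal noise, two weakly coupled senders, and a third sender of small brightness $N$. When the third sender transmits a superposition of vacuum and three photons, a protocol without entanglement reaches rates that no Gaussian EA source reaches at any block length. The rate gain is small, but matching it costs polynomially more energy. For $0.9\le\tau<1$, the least brightness at which a Gaussian third sender suffices is $N^{(2+\tau)/3+o(1)}$ as $N\to0$. We also limit all improvements of this kind. For any number of senders and any loss, noise and brightness, two-mode squeezed vacuum sources come within two bits of every constraint of the capacity region with pairwise sender-receiver entanglement.

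## I. Introduction

Gaussian states are optimal for classical communication over a Gaussian channel with one sender and one receiver. This holds with entanglement assistance [1, 2] and without it [3, 4]. Gaussian inputs also attain the whole capacity region of the classical Gaussian multiple-access channel (MAC). It is natural to expect the same of an entanglement-assisted (EA) optical MAC.

The unassisted region of a quantum MAC is due to Winter [5], and the two-sender EA region to Hsieh, Devetak and Winter [6]. Shi, Hsieh, Guha, Zhang and Zhuang [7] extended the EA formula to any number of senders. For the thermal-loss MAC they evaluated it on two-mode squeezed vacuum (TMSV) sources, as Xu and Wilde [8] had done for a beamsplitter. They gave outer bounds and left the optimization over sources open. Shi and Zhuang [9] then proved that TMSV sources maximize the total rate, and found numerically that they were the best single-use Gaussian sources in their examples. Shen and Bloch [10] studied phase modulation of the same sources. These works do not decide whether Gaussian sources attain the whole region. The gap between the TMSV region and the outer bounds of Refs. [7, 9] is also unbounded.

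In this work, we prove that Gaussian sources can be strictly suboptimal, even when they are squeezed and correlated over arbitrarily many channel uses. For losses up to 10%, we find the exact exponent of their extra energy cost in our example. We then prove an outer bound that is always within two bits of the TMSV region.

Several ingredients have precedents. One sender can help another by squeezing [11, 12] or by entanglement [13]. Non-Gaussian environments [14] and inputs [15] are known to improve unassisted *quantum* communication. Abbe and Zheng [16] used perturbations of higher moments to beat Gaussian inputs in classical networks. Spacing photon numbers so that a loss can be recognized is a standard idea in bosonic codes [17]. Our main technical step is a converse that holds uniformly over all multimode Gaussian sources.

## II. Results

We use natural logarithms and write $g(z)=(z+1)\log(z+1)-z\log z$.

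### A. EA rate regions of the thermal-loss MAC

The $s$-sender thermal-loss MAC has the output mode

$$
\hat a_B=\sum_{k=1}^s\sqrt{\tau\eta_k}\,\hat a_k+\sqrt{\kappa}\,\hat a_{\rm env},\qquad \kappa=1-\tau. \tag{1}
$$

The weights $\eta_k\ge0$ sum to one. The thermal environment contributes $N_B$ photons to the output, with $N_B=0$ if $\tau=1$.

A *source* for $n$ uses is a product of pure states $\phi=\bigotimes_k\phi_{A_kA_k'}$. The signal $A_k$ has $n$ modes and mean photon number at most $nN_k$, and the receiver holds the idler $A_k'$. For a set $J$ of senders, let

$$
F_J(\phi)=I(A'[J];B\,|\,A'[J^c])=I(A'[J];BA'[J^c]). \tag{2}
$$

The EA capacity region $\mathcal C_E$ is the closure of the union, over all $n$ and $\phi$, of the regions

$$
\sum_{k\in J}R_k\le \frac1nF_J(\phi)\quad\text{for all }J. \tag{3}
$$

This is the formula of Ref. [7] with an energy constraint, and we take it as the definition of $\mathcal C_E$.

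Let $\mathcal C_G$ be the region obtained when the signal state of the last sender must be Gaussian. The other senders remain unrestricted, so $\mathcal C_G$ contains the region of every Gaussian source. It also allows time sharing with unequal powers, since a product of Gaussian states is Gaussian.

### B. A non-Gaussian advantage

#### 1. Separation theorem

Consider three senders, a small parameter $\varepsilon$, and

$$
\eta_1=\eta_2=\varepsilon^4,\quad 0\le N_B\le\varepsilon^4,\quad \tau\eta_1N_1=\varepsilon^a,\quad \tau\eta_2N_2=2\varepsilon. \tag{4}
$$

Senders 1 and 2 are bright but weakly coupled. Sender 3 has $\eta_3=1-2\varepsilon^4$.

**Theorem 1 (Gaussian sources are suboptimal).** *Let $(3+\sqrt3)/6<\tau<1$, and fix $c$ with*

$$
0<c\le\kappa,\qquad c<\frac{1-6\kappa+6\kappa^2}{6-18\kappa+9\kappa^2}. \tag{5}
$$

*There are constants $a\in(3/2,2)$ and $\gamma>0$ such that, for all sufficiently small $\varepsilon$, the channel (4) has a rate triple $R^*=(R_1^*,R_2^*,0)$ with the following properties.*

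*(i) If $N_3=\varepsilon^3$, then $R^*\in\mathcal C_E$. Single-use inputs without entanglement suffice.*

*(ii) If $N_3\le\gamma\varepsilon^{3-c}$, then $R^*\notin\mathcal C_G$.*

*(iii) Fix any $c'>\kappa$. If $N_3=\varepsilon^{3-c'}$ and $\varepsilon$ is small enough, then time sharing between TMSV sources attains $R^*$.*

Appendices B, C and D prove the three parts. We make two remarks.

First, $(3+\sqrt3)/6<0.789$, and (5) can be met throughout the stated range of $\tau$. Hence $\mathcal C_G\ne\mathcal C_E$ at $N_3=\varepsilon^3$.

Second, $c=\kappa$ satisfies (5) whenever $1-12\kappa+24\kappa^2-9\kappa^3>0$, which includes all $\kappa\le0.1$. Parts (ii) and (iii) then match. A non-Gaussian sender of brightness $N=\varepsilon^3$ does the work of a Gaussian one of brightness $N^{(2+\tau)/3+o(1)}$.

#### 2. Protocol design

In every use, sender 3 transmits

$$
|\psi\rangle=\sqrt{1-y^2}\,|0\rangle+y|3\rangle,\qquad y=\sqrt{\varepsilon^3/3}. \tag{6}
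$$

Senders 1 and 2 transmit coherent states, which displace the output by $\alpha_1$ and $\alpha_2$. The amplitude $\alpha_1$ is circular Gaussian with variance $\varepsilon^a$. The intensity $|\alpha_2|^2$ is exponential with mean $2\varepsilon$. The phase of $\alpha_2$ is independent of its intensity and has density

$$
(1-\xi\cos3\varphi)/2\pi. \tag{7}
$$

We choose $\xi\in[0,1]$ to cancel the coherence between $|0\rangle$ and $|3\rangle$ in the average output.

Write $L=\log(1/\varepsilon)$, $E_1=\varepsilon^a$ and $E_{12}=2\varepsilon+\varepsilon^a$. For a sufficiently large constant $C$, the rates in Theorem 1 are

$$
\begin{aligned}
R_1^*&=g(E_1)-(3-a)\tau\kappa^2\varepsilon^3L-C\varepsilon^3,\\
R_1^*+R_2^*&=g(E_{12})+\tau(1-3\kappa)\varepsilon^3L-C\varepsilon^3.
\end{aligned} \tag{8}
$$

The intuition is as follows. Once the coherence is cancelled, the photons of sender 3 add to the output entropy and raise $R_1+R_2$. A squeezed vacuum can do this too, with photon pairs. However, a pair that loses one photon leaves a single photon, which resembles the faint signal of sender 1. A triple must lose two photons to cause the same harm. The cost to $R_1$ is therefore of order $\kappa^2$ for the state (6) and of order $\kappa$ for squeezing. Appendix C shows that idlers and multimode correlations cannot remove this difference at comparable energy.

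### C. A two-bit outer bound

Let $F_J^{\rm TMSV}$ be the value of (2) for one use with TMSV sources of brightnesses $N_k$. Appendix A gives

$$
F_J^{\rm TMSV}=\int_0^1\log\left(1+\frac{\tau\sum_{k\in J}\eta_k\,[N_k+u-w_k(u)]}{N_B+\kappa u+\tau\sum_{k}\eta_kw_k(u)}\right)du, \tag{9}
$$

where $w_k(u)=u(1-u)/(N_k+1-u)$.

**Theorem 2 (Two-bit gap).** *For every thermal-loss MAC and all brightness constraints, every point of $\mathcal C_E$ satisfies*

$$
\sum_{k\in J}R_k\le F_J^{\rm TMSV}+2\log2\quad\text{for all }J. \tag{10}
$$

The proof is in Appendix E. The two bits bound the excess of each whole sum, however many senders it contains. For comparison, take $s$ identical senders with $\tau<1$ and let their brightness grow. By (9), the individual-rate outer bound of Refs. [7, 9] exceeds the TMSV rate by an amount that tends to $\log s$.

## III. Discussion

The TMSV region of Ref. [7] determines the EA capacity region to within two bits. An exact description valid for all parameters must nevertheless include non-Gaussian states. This is consistent with the optimality of TMSV sources for the total rate [9], because our advantage concerns the constraints $J=\{1\}$ and $J=\{1,2\}$.

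The example has limits. Its rate gain is of order $\varepsilon^3\log(1/\varepsilon)$, and it uses unequal couplings, little noise and less than about 21% loss. It does not cover the high-loss examples of Ref. [7]. We do not know whether a separation exists with two senders, or what the best constant in Theorem 2 is.

## Appendix A: Details of the Gaussian formalism

Besides data processing and the concavity and subadditivity of conditional entropy, we use three known facts.

* **Extremality** [1, 18]. At fixed first and second moments, Gaussian states maximize conditional entropy. Hence Gaussian inputs maximize the mutual information of a Gaussian channel at fixed input moments.
* **Continuity** [19]. If two single-mode states have mean photon number at most one and trace distance at most $\delta\le1/2$, their entropies differ by $O(\delta\log(1/\delta))$.
* **Projection** [20]. If $P$ is a projector and $p=\operatorname{Tr}P\rho>0$, then $S(\rho)\ge p\,S(P\rho P/p)$.

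Displacing a signal does not change $F_J$, and centering it cannot raise its energy. We may therefore assume zero means in all converses.

For a centered $n$-mode state, set $\mathbf N_{ij}=\langle\hat a_j^\dagger\hat a_i\rangle$ and $\mathbf M_{ij}=\langle\hat a_i\hat a_j\rangle$. For $0<u<1$, define

$$
U=\begin{pmatrix}\mathbf N&\mathbf M\\ \bar{\mathbf M}&\bar{\mathbf N}\end{pmatrix},\quad D_u=uI\oplus(1-u)I,\quad V_u=U+D_u,\quad Z=I\oplus(-I).
$$

Let $V_u^{A|B}$ be the Schur complement of the $B$ block in $V_u^{AB}$. The next lemma restates the Gaussian entropy formula [1] so that Schur-complement methods, such as those of Ref. [21], apply to it.

**Lemma 3.** *For a Gaussian state with $n$ modes in $A$, we have $V_u>0$ and*

$$
S(A|B)=n+\int_0^{1/2}\log\det V_u^{A|B}\,du. \tag{A1}
$$

*For a pure Gaussian state of $ABC$,*

$$
V_u^{A|B}=u(1-u)\,Z\big(V_{1-u}^{A|C}\big)^{-1}Z. \tag{A2}
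$$

**Proof.** A Gaussian unitary acts by $V_u\mapsto SV_uS^\dagger$, where $SZS^\dagger=Z$ and $|\det S|=1$. By Williamson's theorem, positivity and the unconditional form of (A1) reduce to a thermal mode. There the formula reads $g(z)=1+\int_0^1\log(z+u)\,du$. Subtracting the formulas for $AB$ and $B$ gives (A1).

The identity $V_u=u(1-u)ZV_{1-u}^{-1}Z$ holds for the vacuum, and so for every pure Gaussian state. Take its $AB$ block, invert it, and take the $A$ block. The result is the inverse of (A2). ∎

For a Gaussian source, let $V_{k,u}$ be the matrix of signal $k$. Taking $C$ trivial in (A2) gives

$$
W_{k,u}:=V_u^{A_k|A_k'}=u(1-u)ZV_{k,1-u}^{-1}Z.
$$

Since the senders are independent,

$$
V_u^{B|A'[J^c]}=N_BI+\kappa D_u+\tau\sum_{k\in J}\eta_kV_{k,u}+\tau\sum_{k\notin J}\eta_kW_{k,u}. \tag{A3}
$$

For a TMSV source, $W_{k,u}=\operatorname{diag}(w_k(u),w_k(1-u))$. Equation (9) follows from $F_J=S(B|A'[J^c])-S(B|A')$. We will also use

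$$
g(z)=\int_0^1\log(1+z/u)\,du. \tag{A4}
$$

## Appendix B: Analysis of the protocol

We prove Theorem 1(i) for any fixed $a\in(3/2,2)$. Let $\sigma$ be the output when $\alpha_1=\alpha_2=0$. Let $\sigma_J$ be its average over the displacements of the senders in $J\subseteq\{1,2\}$. Winter's unassisted region [5] for these ensembles is

$$
\sum_{k\in J}R_k\le S(\sigma_J)-S(\sigma). \tag{B1}
$$

This region lies in $\mathcal C_E$. Indeed, take $\phi_k$ to purify the average signal of sender $k$. The label $\alpha_k$ can be produced by measuring the idler, so data processing applies to (2).

**The undisplaced output.** Up to $O(\varepsilon^4)$ in trace norm, $\sigma$ is the state (6) after pure loss of transmissivity $\tau$:

$$
|\chi\rangle\langle\chi|+\varepsilon^3\Big(\tfrac{\kappa^3}{3}|0\rangle\langle0|+\tau\kappa^2|1\rangle\langle1|+\tau^2\kappa|2\rangle\langle2|\Big), \tag{B2}
$$

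where $|\chi\rangle=\sqrt{1-y^2}|0\rangle+y\tau^{3/2}|3\rangle$. Averaging over displacements contracts trace distance. By continuity, we may thus replace $\sigma$ by (B2) at a cost of $O(\varepsilon^4L)$ in each entropy.

The nonzero eigenvalues of (B2) are $1-O(\varepsilon^3)$, $\tau\kappa^2\varepsilon^3$, $\tau^2\kappa\varepsilon^3$ and $O(\varepsilon^6)$. Therefore

$$
S(\sigma)=3\tau\kappa\varepsilon^3L+O(\varepsilon^3). \tag{B3}
$$

**Sender 1.** Every $\sigma_J$ is invariant under a phase rotation by $2\pi/3$. It is therefore block diagonal in the photon number modulo 3, and its entropy is at least the Shannon entropy of that residue.

The average over $\alpha_1$ is phase covariant, so only the diagonal of (B2) affects the photon statistics of $\sigma_1$. The residues 1 and 2 have probabilities

$$
\varepsilon^a+\tau\kappa^2\varepsilon^3+O(\varepsilon^{2a})\quad\text{and}\quad\tau^2\kappa\varepsilon^3+O(\varepsilon^{2a}).
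$$

Since $2a>3$,

$$
S(\sigma_1)\ge g(E_1)+(a\tau\kappa^2+3\tau^2\kappa)\varepsilon^3L-O(\varepsilon^3). \tag{B4}
$$

**Both senders.** Put $\alpha=\alpha_1+\alpha_2$ and $p_j=\langle j|\sigma_{12}|j\rangle$. In trace norm,

$$
\sigma=|0\rangle\langle0|+y\tau^{3/2}\big(|3\rangle\langle0|+|0\rangle\langle3|\big)+O(\varepsilon^3).
$$

The law of $|\alpha|$ does not depend on $\xi$. The first term therefore contributes the geometric distribution $q_j$ of mean $E_{12}$ to the diagonal. For $j,k\le3$, the displacement operator satisfies $|\langle j|\hat D(\alpha)|k\rangle|=O(|\alpha|^{|j-k|})$. The second term thus contributes $O(y\,\mathbb E|\alpha|^3)$, and

$$
p_j=q_j+O(\varepsilon^3),\qquad 0\le j\le3. \tag{B5}
$$

Next, $\|\hat a^l\sigma^{1/2}\|_2=O(\varepsilon^{3/2})$ for $l=1,2,3$, and it vanishes for $l=4$. Expanding $(\hat a+\alpha)^4$ gives $\operatorname{Tr}\sigma_{12}\hat a^{\dagger4}\hat a^4=O(\varepsilon^4)$. Hence

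$$
\sum_{j\ge4}jp_j=O(\varepsilon^4). \tag{B6}
$$

By the rotation symmetry, the only coherence of $\sigma_{12}$ among the levels $0,\dots,3$ is between 0 and 3. It is real, because the law of $\alpha$ is invariant under conjugation. Its value is

$$
\frac{\mathbb E\alpha_2^3}{\sqrt6}+y\tau^{3/2}+O(\varepsilon^{5/2})
=\varepsilon^{3/2}\Big(\frac{\tau^{3/2}}{\sqrt3}-\xi\frac{\sqrt{3\pi}}4+O(\varepsilon)\Big).
$$

This is positive at $\xi=0$ and negative at $\xi=1$. Choose $\xi$ so that it vanishes.

The projection inequality now gives $S(\sigma_{12})\ge-\sum_{j\le3}p_j\log p_j-O(\varepsilon^4)$. For $j\le3$ we have $q_j\ge\varepsilon^3$, so (B5) implies

$$
\sum_{j\le3}p_j\log\frac{p_j}{q_j}\le\sum_{j\le3}\frac{p_j}{q_j}(p_j-q_j)=O(\varepsilon^3).
$$

Moreover, $-\log q_j=g(E_{12})+(j-E_{12})g'(E_{12})$, and the mean photon number of $\sigma_{12}$ is $E_{12}+\tau\varepsilon^3$. Together with (B6), this yields

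$$
S(\sigma_{12})\ge g(E_{12})+\tau\varepsilon^3L-O(\varepsilon^3). \tag{B7}
$$

Equations (B3), (B4) and (B7) show that the rates (8) satisfy (B1) for $J=\{1\}$ and $J=\{1,2\}$.

**Sender 2.** The estimates (B5) and (B6) also hold with $\alpha_1=0$ and mean $2\varepsilon$. The residue bound then gives $S(\sigma_2)-S(\sigma)\ge g(2\varepsilon)-O(\varepsilon^2L)$. On the other hand,

$$
R_2^*=g(2\varepsilon)-(a-1+o(1))\varepsilon^aL.
$$

This is smaller because $1<a<2$, so the last constraint holds. ∎

## Appendix C: Converse for Gaussian sources

Throughout this appendix, implied constants and the required smallness of $\varepsilon$ depend only on $\tau$ and the fixed exponents. They do not depend on $n$ or on the source.

### 1. Reduction to a matrix problem

Let $\mathbf N,\mathbf M$ describe the Gaussian signal of sender 3, and put $\nu=\operatorname{Tr}\mathbf N/n\le N_3$. Call a matrix $\Sigma\ge0$ *admissible* if it has the same block symmetry as $U$, so that in particular $\Sigma_{22}=\bar\Sigma_{11}$. Define

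$$
C_u=\kappa D_u+\tau W_{3,u},\qquad G(\Sigma)=\int_0^{1/2}\log\det(I+\Sigma C_u^{-1})\,du.
$$

We claim that, for $J=\{1\}$ and $J=\{1,2\}$,

$$
F_J\le G(\Sigma^J),\qquad\Sigma^J=\frac{\tau}{\eta_3}\sum_{k\in J}\eta_k(U_k+I). \tag{C1}
$$

The quantity $F_{12}$ is the mutual information of the Gaussian channel $A_1A_2\to BA_3'$. By extremality, we may take senders 1 and 2 Gaussian. By (A1) and (A3), its integrand is $\log\det(\Gamma+\Delta)-\log\det\Gamma$, where

$$
\Gamma=V_u^{B|A'}\ge\eta_3C_u,\qquad 0\le\Delta=\tau\sum_{k\in J}\eta_k(V_{k,u}-W_{k,u})\le\eta_3\Sigma^J.
$$

This integrand increases with $\Delta$ and decreases with $\Gamma$, which proves the claim for $F_{12}$.

For $F_1$, delete the term $k=2$ from (1) and normalize the remaining mode. The system $BA_2'$ is obtained from that mode by mixing it with an independent state. After data processing, the same argument applies, and the normalization cancels between the two determinants.

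The matrices $\Sigma^J$ are admissible, and $\operatorname{Tr}\Sigma^J_{11}\le n(E_J+O(\varepsilon^4))$.

### 2. The main estimate

Let $m_1,\dots,m_n$ be the singular values of $\mathbf M$, and set

$$
\vartheta=\varepsilon^{1-c},\qquad x=\frac1n\sum_j\min(m_j,\vartheta)^2.
$$

The number $x$ controls both the benefit and the harm of squeezing.

**Lemma 4.** *Fix $0<\tau<1$, $0<c\le\kappa$ and $1\le b<2-3c$. Let $\varepsilon$ be small and $\varepsilon^b\le E\le4\varepsilon^b$. Every admissible $\Sigma$ with $\operatorname{Tr}\Sigma_{11}\le nE$ satisfies*

$$
\begin{aligned}
\frac{G(\Sigma)}n\le{}&g(E)+\min\{\tau^2bxL,\;O(E^2L^2)\}-\tau\kappa(2-3c-b)xL\\
&+O(x\log L+\varepsilon^c\nu L+\varepsilon^4).
\end{aligned} \tag{C2}
$$

**Proof.** Write $v=u(1-u)$ and

$$
Y=D_u^{-1/2}\Sigma D_u^{-1/2},\qquad X=\begin{pmatrix}\mathbf N/(1-u)&-\mathbf M/\sqrt v\\-\mathbf M^\dagger/\sqrt v&\bar{\mathbf N}/u\end{pmatrix}.
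$$

Lemma 3 gives $X>-I$ and $D_u^{-1/2}W_{3,u}D_u^{-1/2}=(I+X)^{-1}$. The integrand of $G$ is therefore $\log\det(I+YH)$, where

$$
H=(I+X)(I+\kappa X)^{-1}=I+\tau X-\tau\kappa X(I+\kappa X)^{-1}X. \tag{C3}
$$

In particular, $0<H\le I/\kappa$.

Let $\beta=g'(E)\ge\log(1/E)$. We bound $G(\Sigma)-\beta\operatorname{Tr}\Sigma_{11}$ and add $n\beta E$ at the end.

*Step 1: Removing large eigenvalues of $\Sigma$.* Put $\Lambda=4e^{1+1/\kappa}$. Split $\Sigma$ spectrally at $\Lambda E$ and $\Lambda E^\kappa$ into admissible parts $\Sigma^{\rm lo}+\Sigma^{\rm mid}+\Sigma^{\rm hi}$. The function $\log\det(I+\cdot)$ is subadditive on positive matrices, so $G$ is subadditive.

Suppose the nonzero eigenvalues of an admissible $\Sigma'$ exceed $t$, where $0<t\le2$. Then $\operatorname{rank}\Sigma'_{11}\le2\operatorname{Tr}\Sigma'_{11}/t$. Concavity and the bound $g(z)\le z[1+\log(1+1/z)]$ give

$$
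\operatorname{Tr}g(\Sigma'_{11}/r)\le r^{-1}\log(4e/t)\operatorname{Tr}\Sigma'_{11},\qquad0<r\le1. \tag{C4}
$$

We also use Fischer's inequality: the determinant of a positive block matrix is at most the product of the determinants of its diagonal blocks. Combining it with $H\le I/\kappa$, (A4) and (C4) gives

$$
G(\Sigma^{\rm hi})\le\operatorname{Tr}g(\Sigma^{\rm hi}_{11}/\kappa)\le\beta\operatorname{Tr}\Sigma^{\rm hi}_{11}.
$$

For the middle part, diagonalizing $X$ verifies the identity

$$
\langle z,Hz\rangle=|z|^2+\tau\min_{z'}\big(\langle z',Xz'\rangle+|z-z'|^2/\kappa\big).
$$

Choosing $z'=(z_1,0)$ for $z=(z_1,z_2)$ shows that $H\le(I+2\mathbf N)\oplus I/\kappa$ when $u\le1/2$. Fischer's inequality, subadditivity and the concavity of $g$ then give

$$
\begin{aligned}
G(\Sigma^{\rm mid})&\le\operatorname{Tr}g(\Sigma_{11}^{\rm mid})+\kappa^{-1}\operatorname{Tr}\Sigma_{11}^{\rm mid}+n\,g(2\Lambda E^\kappa\nu)\\
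&\le\beta\operatorname{Tr}\Sigma_{11}^{\rm mid}+n\,O(\varepsilon^c\nu L+\varepsilon^4).
\end{aligned}
$$

The second line uses (C4), the tangent to $g$ at $\varepsilon^5$, and $E^\kappa\le4\varepsilon^c$.

We may thus assume $\Sigma\le\Lambda EI$ from now on. Since $H\le I/\kappa$, the range $u<\varepsilon^5$ contributes $O(n\varepsilon^5L)$. On the remaining range, $\int du/v=O(L)$.

*Step 2: Expanding the determinant.* Put $K=(I+Y)^{-1}$ and $T=I-K$. Since $0\le T\le Y$,

$$
\|T_{11}\|\le\frac{\Lambda E}{u},\qquad\|T_{22}\|\le\frac{\Lambda E}{1-u},\qquad\|T_{12}\|\le\frac{\Lambda E}{\sqrt v}. \tag{C5}
$$

The factorization $I+YH=(I+Y)(I+T(H-I))$ gives

$$
\log\det(I+YH)\le\log\det(I+Y)+\operatorname{Tr}T(H-I).
$$

By block inversion,

$$
\frac{\det(I+Y)}{\det(I+Y_{11})\det(I+Y_{22})}=\frac{\det K}{\det K_{11}\det K_{22}}=\det(I-\Omega\Omega^\dagger),
$$

where $\Omega=K_{11}^{-1/2}T_{12}K_{22}^{-1/2}$. Because $K_{22}\le I$, the logarithm of this ratio is at most $-\|K_{11}^{-1/2}T_{12}\|_2^2$. With (C3), we obtain

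$$
\log\det(I+YH)\le\log\det(I+Y_{11})+\log\det(I+Y_{22})+f_+-\tau\kappa f_-, \tag{C6}
$$

where

$$
f_+=\tau\operatorname{Tr}TX-\|K_{11}^{-1/2}T_{12}\|_2^2,\qquad f_-=\operatorname{Tr}TX(I+\kappa X)^{-1}X\ge0.
$$

Let $Q$ project onto the eigenvalues of $\Sigma_{11}$ that are at least $E/2$, and let $q=n-\operatorname{rank}Q$. The first two terms of (C6) integrate to at most $\operatorname{Tr}g(\Sigma_{11})$. Since $g''(z)=-1/(z(1+z))$,

$$
\operatorname{Tr}g(\Sigma_{11})-\beta\operatorname{Tr}\Sigma_{11}\le n[g(E)-\beta E]-qE/16. \tag{C7}
$$

For small $\varepsilon$ we have $I+Y_{22}\ge2Y_{22}$. Positivity of $Y$ then gives $Y_{12}(I+Y_{22})^{-1}Y_{21}\le Y_{11}/2$. Hence

$$
K_{11}\le\Big(I+\frac{\Sigma_{11}}{2u}\Big)^{-1}\le(I-Q)+\frac{4u}{4u+E}\,Q. \tag{C8}
$$

*Step 3: Upper bound on $f_+$.* Split the singular value decomposition as $\mathbf M=\mathbf M_0+\mathbf M_1$, with singular values $\min(m_j,\vartheta)$ and $(m_j-\vartheta)_+$ respectively.

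By Takagi's factorization, a passive change of modes makes $\mathbf M$ diagonal. The mean photon numbers $n_j$ of these modes sum to $n\nu$ and obey $m_j^2\le n_j(n_j+1)$. Thus

$$
m_j\le n_j+\sqrt{n_j}\le\vartheta+n_j/\vartheta,
$$

and $\|\mathbf M_1\|_1\le n\nu/\vartheta$. By (C5) and $E/\vartheta\le4\varepsilon^c$, the matrix $\mathbf M_1$ and the diagonal blocks of $X$ contribute $O(n\nu\varepsilon^c/v)$ to $f_+$.

The rest of $f_+$ is at most

$$
\frac{2\tau}{\sqrt v}\,|\operatorname{Tr}\mathbf M_0^\dagger T_{12}|-\|K_{11}^{-1/2}T_{12}\|_2^2. \tag{C9}
$$

We bound (C9) in two ways. By (C5), it is at most $2\Lambda En\sqrt x/v$. This integrates to at most $n[x+O(E^2L^2)]$. Alternatively, completing the square and using (C8) bounds it by

$$
\frac{\tau^2}{v}\operatorname{Tr}\mathbf M_0^\dagger K_{11}\mathbf M_0\le\frac{\tau^2}v\Big(q\vartheta^2+\frac{4u}{4u+E}\,nx\Big).
$$

The integral of $4u/[v(4u+E)]$ is at most $bL+O(1)$. Therefore

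$$
\int f_+\,du\le n\min\{\tau^2bxL,\,O(E^2L^2)\}+O(nx+n\varepsilon^c\nu L+q\vartheta^2L). \tag{C10}
$$

*Step 4: Lower bound on $f_-$.* Let $\mu=\varepsilon^{2-3c}$. Let $P$ project onto the eigenvalues of $\bar{\mathbf N}$ that are at most $\mu$, so that $n-\operatorname{rank}P\le n\nu/\mu$. Put $\Pi=0\oplus P$, and consider $L\mu\le u\le E/L$.

On this interval, $\Pi(I+\kappa X)\Pi\le(1+1/L)\Pi$. The inverse of a positive matrix dominates the inverse of any compression, extended by zero. Hence $(I+\kappa X)^{-1}\ge\Pi/(1+1/L)$, and

$$
f_-\ge\frac{\|T^{1/2}X\Pi\|_2^2}{1+1/L}.
$$

The nonzero blocks of $X\Pi$ are $-\mathbf MP/\sqrt v$ and $\bar{\mathbf N}P/u$. Write $T^{1/2}X\Pi=z_1+z_2$ accordingly. Equation (C8) gives $T_{11}\ge(1-4/L)Q$. Together with (C5), this yields

$$
\|z_1\|_2^2\ge\Big(1-\frac4L\Big)\frac{\|Q\mathbf MP\|_2^2}{v},\qquad\|z_2\|_2^2\le\frac{\Lambda E}{1-u}\cdot\frac{\mu n\nu}{u^2}\le\frac{\Lambda En\nu}{Lv}.
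$$

Since $\|z_1+z_2\|_2^2\ge(1-1/L)\|z_1\|_2^2-L\|z_2\|_2^2$,

$$
f_-\ge\Big(1-\frac6L\Big)\frac{\|Q\mathbf MP\|_2^2}v-\frac{\Lambda En\nu}v.
$$

The matrices $Q\mathbf MP$ and $\mathbf M$ differ by rank at most $q+n\nu/\mu$. Interlacing of singular values, with $\vartheta^2/\mu=\varepsilon^c$, gives

$$
\|Q\mathbf MP\|_2^2\ge nx-q\vartheta^2-n\varepsilon^c\nu.
$$

The integral of $1/v$ over the interval is at least $(2-3c-b)L-2\log L$. As $f_-\ge0$ elsewhere,

$$
\int f_-\,du\ge(2-3c-b)nxL-O(nx\log L+n\varepsilon^c\nu L+q\vartheta^2L). \tag{C11}
$$

Finally, insert (C7), (C10) and (C11) into the integral of (C6). Since $b<2-3c$, we have $\vartheta^2L=o(E)$. The term $-qE/16$ therefore absorbs every error that contains $q$. This proves (C2). ∎

### 3. Proof of Theorem 1(ii)

Choose $a\in(3/2,2-3c)$ and $\lambda>0$ such that

$$
\frac{\kappa^2(3-a)}{1-3\kappa}<\lambda<\frac{\kappa(2-3c-a)}{1-2\kappa+3c\kappa}. \tag{C12}
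$$

At $a=3/2$, the strict inequality between the two ends is equivalent to the second condition in (5). Any $a$ slightly above $3/2$ therefore works.

Apply Lemma 4 to (C1). For $F_1$, take $b=a$ and the second entry of the minimum, which is $O(\varepsilon^{2a}L^2)=o(\varepsilon^3)$. For $F_{12}$, take $b=1$ and the first entry. The same $x$ occurs in both bounds. In $(F_1+\lambda F_{12})/n$, the coefficient of $xL$ is

$$
\tau\big[\lambda(1-2\kappa+3c\kappa)-\kappa(2-3c-a)\big]+o(1).
$$

It is negative by (C12), so this term can be dropped. Every point of $\mathcal C_G$ thus satisfies

$$
R_1+\lambda(R_1+R_2)\le g(E_1)+\lambda g(E_{12})+O(\varepsilon^cN_3L+\varepsilon^3). \tag{C13}
$$

At $R^*$, by (8), the left side equals

$$
g(E_1)+\lambda g(E_{12})+\tau\big[\lambda(1-3\kappa)-(3-a)\kappa^2\big]\varepsilon^3L-O(\varepsilon^3).
$$

The bracket is positive by (C12). Hence (C13) fails at $R^*$ whenever $N_3\le\gamma\varepsilon^{3-c}$, provided $\gamma$ and $\varepsilon$ are small enough. ∎

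## Appendix D: A matching Gaussian scheme

We prove Theorem 1(iii). The region grows with $N_3$, so we may assume $c'<1$. Choose $d\in(\kappa,c')$. Then choose a constant $N_0$ such that $h=(1+N_0)/(1+\kappa N_0)$ satisfies $hd>1$.

In a fraction $p=\varepsilon^{3-c'}/N_0$ of the uses, sender 1 is silent, sender 2 has received energy $\varepsilon^d$, and sender 3 has brightness $N_0$. In the remaining uses, sender 3 is silent, and senders 1 and 2 have received energies $\varepsilon^a$ and $2\varepsilon-p\varepsilon^d$. All sources are TMSV, and all energy constraints hold.

In (9), we have $w_k(u)\le u/(N_k+1)$. The numerator is therefore at least the received energy of the senders in $J$. The denominator is at most $u/h+3\varepsilon^4$ in the first kind of use, and at most $u+3\varepsilon^4$ in the second. By (A4), time sharing attains rates with

$$
R_1\ge(1-p)g(E_1)-O(\varepsilon^4L)=g(E_1)-o(\varepsilon^3)
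$$

and

$$
\begin{aligned}
R_2&\ge(1-p)\big[g(E_{12}-p\varepsilon^d)-g(E_1)\big]+p\,g(h\varepsilon^d)-O(\varepsilon^4L)\\
&=g(E_{12})-g(E_1)+(hd-1-o(1))\,p\varepsilon^dL.
\end{aligned}
$$

Since $p\varepsilon^d/\varepsilon^3\to\infty$, both rates exceed those of (8) for small $\varepsilon$. ∎

## Appendix E: Proof of Theorem 2

Fix $J$ and any centered $n$-use source, not necessarily Gaussian. Let $\mathcal E$ be the environment output of a Gaussian isometric dilation of the MAC. By purity,

$$
F_J=2S(A'[J])-I(A'[J];\mathcal E).
$$

**Adding noise.** Apply an independent circular Gaussian displacement of variance $N_k+1$ to each signal mode of every sender $k\notin J$. This displaces $\mathcal E$ by an independent random amount, so it cannot increase $I(A'[J];\mathcal E)$.

Dilate the added noise by a phase-covariant Gaussian isometry $A_k\to\tilde A_k\Theta_k$, for example a beamsplitter followed by an amplifier. Give the systems $\Theta=(\Theta_k)_{k\notin J}$ to the receiver. In the modified state,

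$$
F_J\le I(A'[J];B\,|\,A'[J^c]\Theta)\le S(B|\Theta)+S(B|\mathcal E). \tag{E1}
$$

The last step uses strong subadditivity and $S(B|A'\Theta)=-S(B|\mathcal E)$.

**Reduction to thermal inputs.** The right side of (E1) no longer involves the original idlers. It is a sum of conditional entropies of outputs of a memoryless Gaussian channel. By subadditivity and concavity, it is at most $n$ times its value on the average single-use input.

That input has no second-moment correlations between senders, because the senders are independent and centered. Averaging over a common phase removes the moments $\langle\hat a_k^2\rangle$ and cannot decrease the value. By extremality, we may then take independent thermal signals of brightnesses at most $N_k$, purified by TMSV idlers.

**The two entropies.** For $k\notin J$, the added noise gives $V_{1-u}^{\tilde A_k|A_k'}\ge(N_k+1)I$. By (A2),

$$
V_u^{\tilde A_k|\Theta_k}\le\frac{u(1-u)}{N_k+1}\,I\le\operatorname{diag}\big(w_k(u),w_k(1-u)\big).
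$$

For $k\in J$, we have $V_{k,u}\le N_kI+D_u$. Comparing with (A3) and using (A1) shows that

$$
S(B|\Theta)\le S(B|A'[J^c])_{\rm TMSV}. \tag{E2}
$$

After the added noise, signal $k$ is thermal with brightness at most $2N_k+1$, and its purification lies in $A'\Theta$. In the integral over $0<u<1$ for $S(B|A'\Theta)$, the function $w_k(u)$ is therefore replaced by one that is at least

$$
\frac{u(1-u)}{2N_k+2-u}\ge\frac{1-u}{2-u}\,w_k(u).
$$

It follows that

$$
S(B|\mathcal E)=-S(B|A'\Theta)\le-S(B|A')_{\rm TMSV}+\int_0^1\log\frac{2-u}{1-u}\,du. \tag{E3}
$$

The integral equals $g(1)=2\log2$. Adding (E2) and (E3) gives $F_J/n\le F_J^{\rm TMSV}+2\log2$ for every $n$ and every source. This proves (10). ∎
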